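# The replica-symmetry-breaking series for level correlations is exact for every β

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-dimensional fermionic replica σ model expresses level correlations as a sum over saddle-point manifolds with broken replica symmetry. This sum was derived for large frequency ω, and at non-integer replica number $n$ it has been regarded as divergent. We prove, for every Dyson index $\beta>0$ and every real $n\neq0$, that the perturbation series around each manifold is Borel summable. The sum over manifolds then converges absolutely for all $\omega\notin(-\infty,0]$. For $n>-1/2$ and $\operatorname{Im}\omega>0$ it equals the large-$N$ replica partition function of the circular β ensemble. The limit $n\to0$ can be taken term by term and gives the exact two-level correlation function. For $0<n<1/2$ the second derivative of the partition function behaves as $\omega^{2n-1}$ at small imaginary ω. At $n=0$ this becomes the pole that describes the self-correlation of levels.

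## I. Introduction

Level correlations in disordered metals can be described by a nonlinear σ model built either from replicas [1] or from superfields [2]. Verbaarschot and Zirnbauer [3] reduced the zero-dimensional fermionic replica model to an $n$-fold integral, and found that a direct continuation to $n=0$ does not give the known two-level correlation function (TLCF).

Kamenev and Mézard [4] and Yurkevich and Lerner [5] recovered the oscillations of the TLCF from saddle-point manifolds that break replica symmetry. The manifolds are labelled by $p=0,\dots,n$. The prescription is to extend the sum over $p$ to infinity and to continue each term in $n$. Gangardt and Kamenev [6] applied it to arbitrary β. These calculations require $\omega\gg1$. Yurkevich and Lerner asked whether an exact replica calculation is possible. They also suggested that the missing term $\delta(\omega)$ might come from an $n$-dependent power such as $\omega^{n^2-1}$.

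Zirnbauer [7] objected that the continued volumes of the manifolds grow so fast that the sum over $p$ diverges. For $\beta=2$ and non-integer $n$, the logarithm of the $p$-th amplitude is asymptotic to $2p^2\ln p$. He concluded that the prescription defines no continuation in $n$, and that it is limited to large ω.

Exact results have since been obtained by other means. For $\beta=2$ one can continue a Painlevé or Toda equation in $n$ [8]. In that case the partition function is a Toeplitz determinant, so it has a convergent Fredholm expansion [9], and its behaviour at small ω is known [10]. For rational β the TLCF is a finite-dimensional integral [11]. For general β it has probabilistic representations [12]. Its leading term at large distance was proved recently by Assiotis [13], who lists the complete expansion as open.

The purpose of this paper is to prove that the original prescription is exact, for every $\beta>0$, once the perturbation series around each manifold is Borel summed. The summed fluctuations more than compensate the growth of the volumes: the $p$-th term is $O(e^{-cp^2/\ln p})$. We work with the circular β ensemble and real $n>-1/2$. The limit $N\to\infty$ is taken at $\operatorname{Im}\omega>0$, and real frequencies are reached as boundary values.

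The proof has two ingredients.

1. For irrational β, the partition function at $n=m-l\beta/2$, with integers $m,l\ge0$, is a convergent integral over $m$ positive and $l$ negative charges. These values of $n$ are dense in the real line, so continuity can replace analytic continuation.
2. An electrostatic estimate controls the $p$-th term uniformly as $m,l\to\infty$.

The first ingredient uses the z-measures of Kerov, Borodin and Olshanski [14,15], including their degeneration to diagrams in a hook. Two-component integrals of this type go back to Dotsenko and Fateev and also occur in Refs. [11,17]. The second ingredient is the main new step. It draws on Onsager's smearing of charges and Ruelle's superstability [18].

Section II states the results. Section III derives the finite-dimensional integrals, and Section IV splits them into saddle-point contributions. Section V proves the uniform estimate and the two main theorems. Section VI treats small ω, and Section VII concludes. The large-$N$ limit is justified in the Appendix.

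## II. Formulation of the problem

Let $U$ be unitary, with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_N}$ of joint density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$. As in Ref. [5], ω is measured in units of $\Delta/\pi$, where Δ is the mean level spacing. Put
$$g=2/\beta,\qquad s=-2i\omega .$$
For $\operatorname{Im}\omega>0$, with the principal branch for each eigenvalue factor, define
$$D_N(n;s)=\big\langle \det(1-e^{-s/2N}U)^n\,\det(1-e^{-s/2N}U^\dagger)^n\big\rangle ,$$
$$Z_n(\omega)=e^{-i\omega n}\,Y_n(s),\qquad Y_n(s)=\lim_{N\to\infty}N^{-gn^2}D_N(n;s).\tag{2.1}$$
The averaged product of the retarded and advanced Green's functions is
$$S_2(\omega)=1+\lim_{N\to\infty}\frac4{N^2}\sum_{M\ge1}e^{-sM/N}\big\langle|\operatorname{Tr}U^M|^2\big\rangle .\tag{2.2}$$
The TLCF, including self-correlations, is the boundary value of $R_2=\frac12(\operatorname{Re}S_2-1)$ on the real axis. It is even in ω.

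For $n>-1/2$, Selberg's integral gives [19]
$$D_N(n;0)=\prod_{j=0}^{N-1}\frac{\Gamma(1+j/g)\,\Gamma(1+2n+j/g)}{\Gamma(1+n+j/g)^2}\sim K(n)\,N^{gn^2},\qquad 0<K(n)<\infty .\tag{2.3}$$

For a positive integer $n$, the function $Y_n$ is the integral of Ref. [3], written for general β:
$$Y_n(s)=\frac1{n!}\prod_{j=1}^n\frac{\Gamma(g)}{\Gamma(gj)^2}\int_{[0,1]^n}\prod_{i<j}|x_i-x_j|^{2g}\prod_i\,[x_i(1-x_i)]^{g-1}e^{-sx_i}\,dx_i .\tag{2.4}$$
The $p$-th saddle-point manifold corresponds to $p$ variables near $1$ and the rest near $0$. Its formal contribution is
$$F(n,p)^2\,e^{-i\pi gp^2}e^{-ps}\sum_{k\ge0}a_{p,k}(n)\,s^{-\gamma_p-k},\tag{2.5}$$
where $\arg s=\arg\omega-\pi/2$ and
$$\gamma_p=g\,[(n-p)^2+p^2],\qquad F(n,p)=\prod_{j=1}^p\frac{\Gamma(gj)}{\Gamma(g(n+1-j))}.\tag{2.6}$$
Here $F$ is the amplitude $F_\beta(n,p)$ of Ref. [5]. The coefficients are defined by the formal series
$$\sum_ka_{p,k}(n)u^k=\mathbb E\prod_i(1-u\xi_i)^{g-1}\prod_j(1+u\zeta_j)^{g-1}\prod_{i,j}\big(1+u(\zeta_j-\xi_i)\big)^{2g}.\tag{2.7}$$
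In this average $(\xi_1,\dots,\xi_{n-p})$ and $(\zeta_1,\dots,\zeta_p)$ are independent. Each has density proportional to $\prod_{i<j}|\xi_i-\xi_j|^{2g}\prod_i\xi_i^{g-1}e^{-\xi_i}$ on the positive orthant.

By Lemma 3 below, $a_{p,k}$ is a polynomial in $n$ and $g$. Thus (2.5) makes sense for every real $n$ and every $p\ge0$. For $n\ne0$, its Borel sum is
$$Y_n^p(s)=\frac{F(n,p)^2e^{-i\pi gp^2}}{\Gamma(\gamma_p)}\int_0^{\infty e^{i\phi}}u^{\gamma_p-1}B_p(u)\,e^{-s(p+u)}\,du,\qquad B_p(u)=\sum_{k\ge0}\frac{a_{p,k}(n)}{(\gamma_p)_k}\,u^k .\tag{2.8}$$
Here $(\gamma)_k$ is the rising factorial. The angle φ is chosen so that both φ and $\phi+\arg\omega$ lie in $(0,\pi)$. This is possible for every ω in the cut plane $\Omega=\mathbb C\setminus(-\infty,0]$.

**Theorem 1.** *Let $\beta>0$ and let $n\neq0$ be real.*

*(a) Each $B_p$ converges for $|u|<1/(1+g)$ and continues analytically to $\operatorname{Im}u>0$. For $\omega\in\Omega$ the integral (2.8) converges absolutely and does not depend on φ. For $p\ge1$,*
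$$|Y_n^p(s)|\le C\,n^2\exp\Big(-\frac{c\,p^2}{\ln(p+2)}\Big),\tag{2.9}$$
*with $C,c>0$ uniform for $(\beta,n,\omega)$ in compact subsets of $(0,\infty)\times\mathbb R\times\Omega$.*

*(b) If $n>-1/2$ and $\operatorname{Im}\omega>0$, the limit (2.1) exists and*
$$Z_n(\omega)=e^{-i\omega n}\sum_{p=0}^\infty Y_n^p(-2i\omega).\tag{2.10}$$
*This formula continues $Z_n$ analytically to Ω, and in particular to all $\omega>0$.*

**Theorem 2.** *Let $\beta>0$. The limit (2.2) exists for $\operatorname{Im}\omega>0$ and continues analytically to Ω. There*
$$S_2(\omega)=-\lim_{n\to0}\frac{Z_n''(\omega)}{n^2}=1+\sum_{p=0}^\infty S^{(p)}(\omega),\tag{2.11}$$
*where the series converges absolutely and locally uniformly. Its terms are*
$$S^{(0)}=4g\int_0^{\infty e^{i\phi}}uB_0(u)e^{-su}du,$$
$$S^{(p)}=\frac{4f_p^2\,e^{-i\pi gp^2}}{\Gamma(2gp^2)}\int_0^{\infty e^{i\phi}}(p+u)^2u^{2gp^2-1}B_p(u)\,e^{-s(p+u)}du\qquad(p\ge1),$$
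*where the $B_p$ are taken in the limit $n\to0$, and $f_p=g\prod_{j=1}^p\Gamma(gj)\big/\prod_{j=1}^{p-1}\Gamma(-gj)$.*

The sum (2.11) terminates at $p=1$ for $\beta=1,2$, and at $p=2$ for $\beta=4$. For irrational β no amplitude $f_p$ vanishes.

**Theorem 3.** *Let $\beta>0$ and $0<n<1/2$. As $\omega\to0$ along the positive imaginary axis,*
$$-\frac{Z_n''(\omega)}{n^2}\sim4\,\frac{\Gamma(1-2n)}{\Gamma(1-n)^2}\,\frac{K(n+\beta/2)}{K(\beta/2)}\,(-2i\omega)^{2n-1}.\tag{2.12}$$
*The corresponding statement at $n=0$ also holds: $S_2(\omega)\sim2i/\omega$.*

Since $\operatorname{Re}[2i/(\omega+i0)]=2\pi\delta(\omega)$, this confirms the mechanism proposed in Ref. [5], with the exponent $2n-1$. For $\beta=2$, Eq. (2.12) agrees with Ref. [10].

Below, $C$ and $c$ are positive constants that may change from line to line.

## III. Integral representation for non-integer replica numbers

### A. Sum over Young diagrams

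For a box $(i,j)$ of a Young diagram μ with transpose $\mu'$, put
$$c_{ij}=j-1-g(i-1),\qquad h_{ij}=\mu_i-j+g(\mu'_j-i).$$
Define
$$w_n(\mu)=\prod_{(i,j)\in\mu}\frac{(gn+c_{ij})^2}{(h_{ij}+1)(h_{ij}+g)},\qquad R_N(\mu)=\prod_{(i,j)\in\mu}\Big(1+\frac{1-g}{N-j+gi}\Big),$$
with $R_N(\mu)=0$ if $\mu_1>N$.

The Jack polynomials $P$ with Macdonald's parameter equal to $g$ satisfy [20, Sec. VI.10]
$$\det(1-tU)^n=\sum_\mu t^{|\mu|}P_{\mu'}(U)\prod_{(i,j)\in\mu}\frac{-gn-c_{ij}}{h_{ij}+g},\qquad \big\langle P_{\mu'}\overline{P_{\kappa'}}\big\rangle=\delta_{\mu\kappa}R_N(\mu)\prod_{(i,j)\in\mu}\frac{h_{ij}+g}{h_{ij}+1}.$$
Hence $N^{-gn^2}D_N(n;s)$ is the Laplace transform of the positive measure
$$\nu_{n,N}=N^{-gn^2}\sum_\mu w_n(\mu)R_N(\mu)\,\delta_{|\mu|/N}.\tag{3.1}$$
We also use the identity [15, Prop. 1.1]
$$\sum_\mu w_n(\mu)\,t^{|\mu|}=(1-t)^{-gn^2}.\tag{3.2}$$

Put $\eta=\max(1-g,0)$. Each factor of $R_N$ lies between $0$ and $\exp[\eta/(N-j+g)]$. So for fixed $X$, and for $|\mu|\le XN$ and $\mu_1\le N$,
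$$0\le R_N(\mu)\le C\prod_{i:\ \mu_i>N/2}\Big(\frac N{N+1-\mu_i}\Big)^{\eta}.\tag{3.3}$$

Vague convergence will mean convergence against continuous functions of compact support in $[0,\infty)$. The next lemma is proved in the Appendix.

**Lemma 1.** *For real $n\ne0$, the measures $\nu_{n,N}$ converge vaguely to a measure $\nu_n$, which is vaguely continuous in $(g,n)$. The measure $\tilde\nu_n=n^{-2}x^2\nu_n$ extends vaguely continuously to $n=0$. For $\operatorname{Re}s>0$,*
$$Y_n(s)=\int e^{-sx}\nu_n(dx)\quad(n>-\tfrac12,\ n\neq0),\qquad S_2=1+4\int e^{-sx}\tilde\nu_0(dx).\tag{3.4}$$

For $n\le-1/2$ we take the first formula as the definition of $Y_n$.

### B. The two-component gas

Call $(g,n)$ *admissible* if $g$ is irrational and $n=m-l/g\neq0$ with integers $m,l\ge0$. Every real pair $(g,n)$ with $g>0$ is a limit of admissible pairs with $m,l\to\infty$.

Let $\mathcal C_{m,l}$ be the space of configurations $z$ with $m$ points of charge $q_a=1$ in $(0,\infty)$ and $l$ points of charge $q_a=-1/g$ in $(-\infty,0)$. Its measure is $dz=\prod_a dz_a/(m!\,l!)$. Put
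$$\rho(z)=\prod_{a<b}|z_a-z_b|^{2gq_aq_b}\prod_a|z_a|^{gq_a^2-1},\qquad \pi_k(z)=\sum_aq_az_a^k,\qquad L_{m,l}=\int_{\mathcal C_{m,l}}\rho\,e^{-\pi_1}dz,$$
with $L_{0,0}=1$. Note that $\pi_0=n$, that $\pi_1=\sum_a|q_az_a|$, and that $gq_a^2-1=(g-1)q_a$. The measure $\rho\,dz$ is homogeneous of degree $gn^2$.

**Lemma 2.** *For admissible $(g,n)$, the integral $L_{m,l}$ is finite, and*
$$\frac{L_{m-1,l}}{L_{m,l}}=\frac{\Gamma(g)}{\Gamma(gn)^2}\quad(m\ge1),\qquad \frac{L_{m,l-1}}{L_{m,l}}=\frac{g^{2n+1/g}\,\Gamma(1/g)}{\Gamma(-n)^2}\quad(l\ge1).\tag{3.5}$$
*For every measurable $f\ge0$,*
$$\int f\,d\nu_n=\frac1{L_{m,l}}\int_{\text{all }z_a<1}f(\pi_1(z))\,\rho(z)\prod_a(1-z_a)^{(g-1)q_a}\,dz .\tag{3.6}$$

*Proof.* In this proof constants may depend on $g,m,l$.

Let $\bar\rho\ge\rho$ be obtained by replacing each $|z_a-z_b|$ by $\max(|z_a|,|z_b|)$. Order the points by modulus, and let $Q_a$ be the total charge of the first $a$ points. Then
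$$\bar\rho=\prod_a|z_a|^{g(Q_a^2-Q_{a-1}^2)-1}.$$
Since $g$ is irrational, $Q_a\ne0$ for $a\ge1$. Integrating from the smallest point outwards shows that $\bar\rho\,e^{-\pi_1}$ is integrable.

The factor $gn+c_{ij}=g(m-i+1)-(l-j+1)$ vanishes at the box $(m+1,l+1)$, so only diagrams without this box contribute. Such a diagram has three parts:

- a diagram κ to the right of column $l$, with at most $m$ rows;
- a part below row $m$, whose transpose λ has at most $l$ rows;
- its intersection with the $m\times l$ rectangle.

Put $k_i=\kappa_i+g(m-i)$. Grouping the boxes in each row of κ by the length of their column shows that they contribute to $w_n(\mu)$ the factor
$$\prod_{i=1}^m\frac{\Gamma(g)\,\Gamma(k_i+g)}{\Gamma(gi)^2\,\Gamma(k_i+1)}\prod_{i<j}\frac{\Gamma(k_i-k_j+1)\,\Gamma(k_i-k_j+g)}{\Gamma(k_i-k_j+1-g)\,\Gamma(k_i-k_j)}.$$
The second part contributes the same expression with $(g,m,\kappa)$ replaced by $(1/g,l,\lambda)$.

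For a box of μ in the rectangle, $h_{ij}=\kappa_i+g\lambda_j+O(1)$. For a box of the rectangle outside μ, we have $\kappa_i=\lambda_j=0$. The third part therefore contributes at most $C\prod_{i,j}(1+\kappa_i+g\lambda_j)^{-2}$. When all $\kappa_i$ and $\lambda_j$ are large, its contribution is asymptotic to
$$\prod_{i\le m,\,j\le l}(gi-j)^2\,(\kappa_i+g\lambda_j)^{-2}.$$

Spread the mass $N^{-gn^2}w_n(\mu)$ uniformly over the cell in which the positive points satisfy $Nz\in[\kappa_i+1,\kappa_i+2)$ and the negative ones satisfy $-Nz/g\in[\lambda_j+1,\lambda_j+2)$. Boundedly many diagrams share a cell. By Stirling's formula the resulting density is at most $C\bar\rho$. On ordered configurations it converges almost everywhere to $\rho/L$, where
$$\frac1L=g^{-l^2/g}\prod_{i\le m}\frac{\Gamma(g)}{\Gamma(gi)^2}\prod_{j\le l}\frac{\Gamma(1/g)}{\Gamma(j/g)^2}\prod_{i\le m,\,j\le l}(gi-j)^2 .$$
Dominated convergence in (3.2), at $t=e^{-1/N}$, gives $L=L_{m,l}$. This implies (3.5).

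In the same limit, $R_N$ tends to $\prod_a(1-z_a)^{(g-1)q_a}$ if all $z_a<1$, and to zero if some $z_a>1$. By (3.3), on $\{\pi_1\le X\}$ it is at most $C\prod_{q_a=1}(1+|1-z_a|^{-\eta})$. This bound is integrable there against $\bar\rho$, because $\eta<1$ and $\bar\rho$ changes by a bounded factor when a point moves within $[1/2,2]$. Dominated convergence gives (3.6). ∎

Equation (2.4) is the case $l=0$. It extends to rational $g$ by continuity.

**Lemma 3.** *Under the probability measure $\rho\,e^{-\pi_1}dz/L_{m,l}$, the mean of any monomial in $\pi_1,\pi_2,\dots$ is a fixed polynomial in $(g,n)$. This holds for admissible pairs, and also for $l=0$ and any $g>0$.*

*Proof.* Let $G$ be such a monomial and let $k\ge0$. Integrate $\sum_a\partial_a(z_a^{k+1}G\rho\,e^{-\pi_1})$. There are no boundary terms. Indeed, ρ vanishes when like charges meet, and in the variables $\ln|z_a|$ both the vector field and its divergence are bounded by a polynomial in $z$ times the density. The result is
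$$\mathbb E\,\pi_{k+1}G=\mathbb E\Big[\Big(g\sum_{r=0}^k\pi_r\pi_{k-r}+k(1-g)\pi_k\Big)G+\sum_{r\ge1}r\,\pi_{r+k}\frac{\partial G}{\partial\pi_r}\Big].$$
Since $\pi_0=n$, induction on the total degree in $z$ proves the claim. ∎

## IV. Separation of the saddle-point contributions

Let $(g,n)$ be admissible and let $0\le p\le m$. For $z\in\mathcal C_{m-p,l}$ and $\zeta\in\mathcal C_{p,0}$, put $T=\pi_1(z)+\pi_1(\zeta)$ and
$$\Phi(z,\zeta)=\prod_a(1-z_a)^{(g-1)q_a}\prod_j(1+\zeta_j)^{g-1}\prod_{a,j}(1+\zeta_j-z_a)^{2gq_a},$$
with principal branches. Let $\mathbb E$ denote the mean with weight $\rho(z)\rho(\zeta)e^{-T}$.

The Taylor coefficients of $\Phi(uz,u\zeta)$ in $u$ are polynomials in $g$, $\pi_k(z)$ and $\pi_k(\zeta)$, $k\ge0$. By Lemma 3 their means are polynomials in $(g,n)$. The case $l=0$ identifies these polynomials with the $a_{p,k}$ of (2.7).

By homogeneity, $T$ has the gamma distribution with parameter $\gamma_p$ and is independent of $(\hat z,\hat\zeta)=(z,\zeta)/T$. Therefore
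$$B_p(u)=\mathbb E\,\Phi(u\hat z,u\hat\zeta).\tag{4.1}$$
This function is analytic in $\mathcal D=\{|u|<1/(1+g)\}\cup\{\operatorname{Im}u>0\}$.

It is also bounded independently of $m$ and $l$. To see this, note that $\sum_a|q_a\hat z_a|\le1$, and put $f(v)=\ln(1+uv)$. For $v=0$ or $v=\hat\zeta_j$,
$$\sum_aq_af(v-\hat z_a)=(n-p)f(v)+O\Big(\max_{|x|\le1+g}|f'(x)|\Big).$$
Hence, for fixed $p$,
$$B_p\text{ is bounded on compact subsets of }\mathcal D,\text{ locally uniformly in }(g,n).\tag{4.2}$$

By (3.5), $L_{m-p,l}L_{p,0}/L_{m,l}=F(n,p)^2$. Inserting (4.1) into (2.8) gives
$$Y_n^p(s)=\frac{e^{i\phi\gamma_p-i\pi gp^2-ps}}{L_{m,l}}\int\rho(z)\rho(\zeta)\,\Phi(e^{i\phi}z,e^{i\phi}\zeta)\,e^{-se^{i\phi}T}\,dz\,d\zeta .\tag{4.3}$$
For fixed $m,l$, the function $B_p$ grows at most polynomially in closed subsectors of the upper half-plane. So (4.3) does not depend on φ.

**Lemma 4.** *For admissible $(g,n)$ and $s>0$, we have $Y_n(s)=\sum_{p=0}^mY_n^p(s)$.*

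*Proof.* Fix $\alpha\in(0,1)$, and split (3.6) according to the number $p$ of points in $(\alpha,1)$. Write these points as $1-(1-\alpha)\zeta_j$ and the others as $\alpha z_a$. Then $Y_n(s)=\sum_pI_p(\alpha)$, where
$$I_p(\alpha)=\frac{\alpha^{g(n-p)^2}(1-\alpha)^{gp^2}e^{-ps}}{L_{m,l}}\int_{z_a,\zeta_j<1}\rho(z)\rho(\zeta)\,\Phi\big(\alpha z,(\alpha-1)\zeta\big)\,e^{-s\alpha\pi_1(z)-s(\alpha-1)\pi_1(\zeta)}\,dz\,d\zeta .$$

The three kinds of factors in Φ are powers of
$$(1-\alpha)+\alpha(1-z_a),\qquad \alpha+(1-\alpha)(1-\zeta_j),\qquad (1-\alpha)(1-\zeta_j)+\alpha(1-z_a).$$
Let $\operatorname{Re}\alpha>0$ and $\alpha\notin[1,\infty)$. These numbers are positive combinations of α and $1-\alpha$, so they avoid the negative axis. Only the third can approach zero, and only when $q_a=1$, in which case its exponent is positive. Thus $I_p$ is analytic in this domain, and $\sum_pI_p=Y_n(s)$ throughout it.

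Now take $\alpha=Re^{i\phi}$ with $0<\phi<\pi/2$, replace $(z,\zeta)$ by $(z,\zeta)/R$, and let $R\to\infty$. Numbers of the first kind have modulus at least $\sin\phi$. Once $\operatorname{Re}\alpha\ge1$, those of the second kind, and those of the third kind with $q_a<0$, have real part at least $1$. So Φ is polynomially bounded, uniformly in $R$. By dominated convergence, $I_p$ tends to (4.3). ∎

## V. Convergence of the sum over saddle points

In this section constants may depend on φ, on τ below, and on a compact set $\mathcal K\subset(0,\infty)\times\mathbb R$ containing $(g,n)$. They do not depend on $m$, $l$ or $p$.

### A. Comparison of normalizations

**Lemma 5.** *Let $(g,n)\in\mathcal K$ be admissible. Let $0\le m'\le m$ and $0\le l'\le l$ with $(m',l')\ne(m,l)$, and put $n'=m'-l'/g$. There is a constant $C_0$ such that*
$$\frac{L_{m',l'}}{L_{m,l}}\le n^2\,C^{\,m-m'+l-l'}\,\big[C_0(1+|n'|)\big]^{gn'^2}.\tag{5.1}$$

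*Proof.* Remove the points one at a time, using (3.5), and let $Q$ be the current total charge. The first removal gives a factor $O(n^2)$.

While points of both signs remain to be removed, remove a positive one if $Q>0$ and a negative one otherwise. Then $Q$ stays bounded, and so does each factor.

The remaining removals move $Q$ monotonically to $n'$ in steps of a single size $|q|$. Since $|1/\Gamma(x)|\le[C(1+|x|)]^{|x|+1}$ for real $x$, each gives a factor at most $[C(1+|n'|)]^{2g|qQ|+2}$. These exponents add up to at most $gn'^2+C(1+|n'|)$. Finally, $[C(1+|n'|)]^{C(1+|n'|)}\le C'e^{gn'^2}$. ∎

### B. The electrostatic estimate

**Proposition 6.** *Fix $\phi\in(0,\pi)$ and $\tau>0$. For admissible $(g,n)\in\mathcal K$, $0\le p\le m$ and all $\tau'\ge0$,*
$$\frac1{L_{m,l}}\int\rho(z)\rho(\zeta)\,|\Phi(e^{i\phi}z,e^{i\phi}\zeta)|\,e^{-\tau T-\tau'\pi_1(\zeta)}\,dz\,d\zeta\le\frac{C\,n^2}{(1+\tau')^{gp}}\exp\Big(-\frac{c\,p^2}{\ln(p+2)}\Big).\tag{5.2}$$
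*For $p=0$ the integral is restricted to $T\ge1$.*

The difficulty is that an unbounded number of charges accumulate at the origin, so we cannot afford a constant factor per charge. We cut each configuration at a radius chosen to make the interaction across the cut small. The inner part is then integrated exactly.

*Proof.* Divide all variables by $\sin\phi$, and put $z_*=e^{-i\phi}/\sin\phi$. Adjoin the $p$ points $z_*+\zeta_j$, with charge $1$, to the configuration $z$. Call the result $\mathbf z$; it has total charge $n$. The integrand becomes
$$|z_*|^{-gn^2}\rho(\mathbf z)\prod_a|1-z_a/z_*|^{(g-1)q_a}\;e^{-[\tau T+\tau'\pi_1(\zeta)]\sin\phi},\tag{5.3}$$
where $a$ now runs over all points. For $p=0$ we still have $T\ge1$. The adjoined points have modulus at least $1$, and
$$\arg(q_az_a)\in[-\phi,0]\quad\text{for all }a.\tag{5.4}$$

*Step 1: factorization.* Let $Q(u)$ be the total charge in $|z|<e^u$. Let $\mathcal N_i$ be the number of points in the shell $e^i\le|z|<e^{i+1}$. For two points, let $v_{ab}$ be the one of smaller modulus divided by the other.

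Fix an integer $j\ge0$. Call a point *inner* if $|z_a|<e^{-j}$, and *outer* otherwise. Put $n'=Q(-j)$. Extract the larger modulus from each $|z_a-z_b|$ that involves an outer point, and sum the exponents by parts. This gives
$$\rho(\mathbf z)=\rho(\mathbf z_{\rm in})\,e^{gn'^2j}\exp\Big(-g\int_{-j}^\infty\big[Q^2-n^2\mathbf 1_{u>0}\big]du\Big)\,V_{\rm oo}V_{\rm io}\prod_{\rm out}|z_a|^{-1}.\tag{5.5}$$
Here $V_{\rm oo}$ and $V_{\rm io}$ are the products of $|1-v_{ab}|^{2gq_aq_b}$ over outer–outer and inner–outer pairs.

*Step 2: stability of the outer charges.* We claim that
$$V_{\rm oo}\le C^{\mathcal N_{\rm out}}\exp\Big(-c\sum_{i\ge-j}\mathcal N_i^2\Big),\tag{5.6}$$
where $\mathcal N_{\rm out}$ is the number of outer points. In this step all sums run over outer points.

For $0<\epsilon\le1/2$ and $|v|\le1$,
$$\frac{1-(1-\epsilon)v}{1-v}=1+\frac{\epsilon v}{1-v},\qquad \operatorname{Re}\frac v{1-v}\ge-|v| .$$
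For opposite charges, (5.4) gives $|1-v_{ab}|\ge\sin\phi$. Use the lower bound on the real part for like charges, and this last bound for opposite charges. In both cases
$$-q_aq_b\ln|1-v_{ab}|\ \ge\ -q_aq_b\ln|1-(1-\epsilon)v_{ab}|-C\epsilon|v_{ab}| .$$
The right side is finite for $a=b$, where $v_{aa}=1$. Adding these diagonal terms and expanding the logarithm, we get
$$-\frac1g\ln V_{\rm oo}\ge\sum_{k\ge1}\frac{(1-\epsilon)^k}k\,W_k-C\epsilon\sum_{a,b}|v_{ab}|-C\mathcal N_{\rm out}\ln\frac1\epsilon,$$
where
$$W_k=\sum_{a,b}q_aq_b\operatorname{Re}v_{ab}^k=2k\int_{\mathbb R}\Big|\sum_{|z_a|<e^u}q_az_a^k\Big|^2e^{-2ku}\,du\ \ge0 .$$
By (5.4), the sum inside the integral for $k=1$ has modulus at least $\cos(\phi/2)\sum|q_az_a|$. Hence
$$W_1\ge\cos^2(\phi/2)\sum_{a,b}|q_aq_b|\,|v_{ab}| .$$
Fix ε small, and use $\sum_{a,b}|v_{ab}|\ge e^{-1}\sum_{i\ge-j}\mathcal N_i^2$. This proves (5.6).

*Step 3: a pointwise bound.* Define
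$$E_j=1+\sum_{i\ge-j}\mathcal N_i^2+\int_{-j}^\infty(Q-n)^2du+\sum_{|z_a|\ge1}|z_a|,\qquad A=e^j\sum_{\rm in}|z_a| .$$
We estimate the remaining factors in (5.3) and (5.5).

- Each factor of $V_{\rm io}$ is at most $e^{C|v_{ab}|}$. So $\ln V_{\rm io}\le CA\sum_{i\ge-j}\mathcal N_ie^{-j-i}\le CA\sqrt{E_j}$.
- For real $z$ we have $|1-z/z_*|\ge\sin\phi$. So the factors $|1-z_a/z_*|^{(g-1)q_a}$ of the inner points have product at most $e^{CA}$. That of a real outer point is at most $C(1+|z_a|)^C$.
- For $u<0$, use $Q^2\ge\frac12(Q-n)^2-n^2$.
- For $u>0$, use $Q^2-n^2\ge(Q-n)^2-2|n|\,|Q-n|$ and $\int_0^\infty|Q-n|\,du\le C\sum_{|z_a|\ge1}\ln|z_a|$.
- Finally, $T\ge c\sum_a|z_a|-Cp$. Half of the resulting decay goes into $E_j$. The other half absorbs the powers of $1+|z_a|$.

Together with (5.6), these estimates bound (5.3) by
$$\rho(\mathbf z_{\rm in})\,e^{gn'^2j}\exp\Big(C(1+j)-cE_j+CA\sqrt{E_j}\Big)\prod_{\rm out}H(z_a).\tag{5.7}$$
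Here $H(z)=C|z|^{-1}e^{-c|z|}$ for real $z$, and $H(z_*+\zeta)=C\zeta^{g-1}e^{-c(1+\tau')\zeta}$. The constants do not depend on $j$.

*Step 4: choice of the cut.* Let $0<\delta\le1$. For a given configuration, $E_j$ grows at most linearly in $j$. We may therefore let $j$ be the smallest maximizer of $e^{-\delta j}E_j$ over $j\ge0$. Then $E_j\ge e^{\delta j}E_0$, and for $k\ge1$,
$$\mathcal N_{-j-k}^2\le E_{j+k}-E_j\le(e^{\delta k}-1)E_j\le\delta\,ke^kE_j .$$
It follows that
$$A\le\sum_{k\ge1}e^{1-k}\mathcal N_{-j-k}\le C\sqrt{\delta E_j}.\tag{5.8}$$
On the interval $[-j,-j+1]$ we have $|Q-n'|\le C\mathcal N_{-j}$, and so $1+|n'|\le C\sqrt{E_j}$. Put
$$\Lambda=C_0(1+|n'|)\,e^j,$$
with $C_0$ from Lemma 5. Then $\Lambda\pi_1(\mathbf z_{\rm in})\le C\sqrt\delta\,E_j$.

Next we bound $E_0$ from below. If at least half of the $p$ adjoined points have modulus at least $p$, then $E_0\ge p^2/2$. Otherwise at least half lie in the shells $0\le i\le\ln p$, and the Cauchy–Schwarz inequality gives $E_0\ge p^2/[4(1+\ln p)]$. In all cases
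$$E_0\ge cP,\qquad P=1+\frac{p^2}{\ln(p+2)}.$$

Fix δ so small that the terms $C\sqrt\delta\,E_j$ are absorbed by $-cE_j$. Then (5.7) is at most
$$\rho(\mathbf z_{\rm in})\,e^{-\Lambda\pi_1(\mathbf z_{\rm in})}\,e^{gn'^2j}\exp\big(C(1+j)-c\,e^{\delta j}P\big)\prod_{\rm out}H(z_a).\tag{5.9}$$

There is always at least one outer point. This is clear for $p\ge1$. For $p=0$, the absence of outer points would give $E_j=1$. Then (5.8) would give $T\le C\sqrt\delta<1$ for small δ, which is excluded.

*Step 5: integration.* Fix $j$ and the numbers $m',l'$ of inner points. Integrate (5.9) over the inner points, extending the domain to all of $\mathcal C_{m',l'}$. By homogeneity and Lemma 5, the first three factors give
$$e^{gn'^2j}\Lambda^{-gn'^2}L_{m',l'}\le n^2\,C^{\mathcal N_{\rm out}}L_{m,l}.$$
Absorb $C^{\mathcal N_{\rm out}}$ into the functions $H$.

The integral of $H$ over real $z$ with $|z|\ge e^{-j}$ is at most $C(1+j)$. Because of the factorials in $dz$, the real outer points contribute at most $e^{C(1+j)}$ after summation over their numbers. The adjoined points contribute at most $C^p(1+\tau')^{-gp}/p!$. Finally,
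$$\sum_{j\ge0}\exp\big(C(1+j)-c\,e^{\delta j}P\big)\le C'e^{-cP/2}.$$
This proves (5.2). ∎

### C. Proof of Theorem 1

Approximate $(g,n)$ by admissible pairs with $m\to\infty$. For fixed $p$, the Taylor coefficients of $B_p$ converge along this sequence. By (4.2) and Vitali's theorem, the functions $B_p$ converge locally uniformly in $\mathcal D$. This gives the required continuation, and (4.2) now holds for all $n\neq0$.

For admissible pairs, (4.1) and Proposition 6 give
$$\frac{F(n,p)^2}{\Gamma(\gamma_p)}\int T^{\gamma_p-1}\,|B_p(Te^{i\phi})|\,e^{-(\tau+\tau')T}\,dT\le\frac{C\,n^2}{(1+\tau')^{gp}}\exp\Big(-\frac{c\,p^2}{\ln(p+2)}\Big).\tag{5.10}$$
The range is $T>0$ for $p\ge1$ and $T\ge1$ for $p=0$. By Fatou's lemma, (5.10) holds for all $(g,n)$ with $n\ne0$. A compact subset of Ω needs only finitely many angles φ. Absolute convergence and the bound (2.9) follow.

Since τ may be taken arbitrarily small, the tails of the integrals (2.8) are uniformly small. Hence each $Y_n^p$, and also $\sum_pY_n^p$, is continuous in $(g,n)$ for $n\ne0$. In particular, independence of φ passes to the limit. This proves (a).

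For admissible pairs, $F(n,p)=0$ when $p>m$. So Lemma 4 reads
$$\int e^{-sx}\nu_n(dx)=\sum_{p\ge0}Y_n^p(s),\qquad s>0.\tag{5.11}$$
Along the approximating sequence, the right side converges for every $s>0$. The measures converge vaguely by Lemma 1. Their Laplace transforms at $s/2$ are bounded, so those at $s$ converge to the transform of the limit. Thus (5.11) holds for all real $n\ne0$.

Both sides of (5.11) are analytic for $\operatorname{Re}s>0$. Part (b) now follows from (3.4). ∎

### D. Proof of Theorem 2

For $p\ge1$, the quantities $B_p$, $\gamma_p$ and $F(n,p)/n$ are continuous at $n=0$, and $F(n,p)/n\to f_p$.

For $p=0$ and $k\ge1$, the bound (4.2) shows that $a_{0,k}(n)/(gn^2)_k$ stays bounded as $n\to0$. So the polynomial $a_{0,k}$ is divisible by $n^2$, and by Vitali's theorem $B_0$ has a limit. Also $1/\Gamma(gn^2)\sim gn^2$.

With (5.10), these facts show that, locally uniformly in Ω,
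$$Y_n\to1,\qquad \partial_sY_n=O(n^2),\qquad 4n^{-2}\partial_s^2Y_n\to\sum_{p\ge0}S^{(p)} .$$
The second equality in (2.11) follows, because
$$-n^{-2}Z_n''(\omega)=e^{ns/2}\big(Y_n+4n^{-1}\partial_sY_n+4n^{-2}\partial_s^2Y_n\big).\tag{5.12}$$

For $s>0$ we have $n^{-2}\partial_s^2Y_n=\int e^{-sx}d\tilde\nu_n$. By the argument used for (5.11), its limit is $\int e^{-sx}d\tilde\nu_0$. Equation (3.4) identifies the result with $S_2$. ∎

Theorem 2 also contains the complete large-distance expansion. Take $\phi=\pi/2$, $\tau=1/2$ and $\tau'=2\omega-1$ in (5.10). For real $\omega\ge1$ this gives
$$\sum_{p\ge p_0}|S^{(p)}|=O(\omega^{-gp_0}).$$
By Watson's lemma, each of the finitely many remaining terms is asymptotic to its formal series.

As a check, take $\beta=2$. Then $B_0=1$ and $B_1=(1+u)^{-2}$ at $n=0$. Hence $S_2=1+4(1-e^{-s})/s^2$, which gives $R_2=\pi\delta(\omega)-\sin^2\omega/\omega^2$.

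## VI. The small-ω limit

We now prove Theorem 3. Put
$$\Sigma_n(s)=\int e^{-sx}\tilde\nu_n(dx),\qquad f(x)=x^2e^{-sx},\qquad 0<s\le1 .$$
Fix a pair $(g,n)$ with $0\le n<1/2$. We first work at nearby admissible pairs with $m,l\ge1$, where $n^2\Sigma_n=\int f\,d\nu_n$.

In (3.6), single out the point $z$ of largest modulus. Let $q$ be its charge, put $y=|z|$, and let $X$ be the value of $\pi_1$ on the other points. The factors that involve $z$ are
$$y^{2gq(n-q)+gq^2-1}\,(1-z)^{(g-1)q}\,\Theta,\qquad\Theta=\prod_a(1-z_a/z)^{2gqq_a}.$$
Set $\Theta=0$ when $z$ is not the point of largest modulus. Comparing factor by factor, we find
$$(1-CX/y)_+\le\Theta\le e^{-cX/y}.\tag{6.1}$$
The other points carry the weight (3.6) of $\nu_{n-q}$, multiplied by one of the ratios (3.5). Both ratios are $O(n^2)$.

The region $y\le1$ contributes $O(1)$ to $\Sigma_n$, uniformly in $s$. Indeed, its part with $X\le1$ contributes at most $\tilde\nu_n([0,C])$. For $X>1$, the integral over $y$ is at most $Ce^{-cX}$ by (6.1). The integral of $(X+C)^2e^{-cX}$ against $\nu_{n-q}$ is uniformly bounded by (5.11).

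In the region $y>1$ the charge must be $q=-1/g$. Thus $\Sigma_n(s)$ lies, up to $O(1)$, between the two values of
$$\frac{g^{2n+1/g}\,\Gamma(1/g)}{\Gamma(1-n)^2}\int\nu_{n+1/g}(dX)\int_1^\infty y^{-2n-2}\,(1+1/y)^{1/g-1}\,\Theta\,f(X+y/g)\,dy\tag{6.2}$$
obtained by replacing Θ by the two bounds in (6.1). For fixed $s$, the inner integrals are continuous and decay exponentially in $X$. By Lemma 1 and (5.11), both inequalities therefore pass to the given pair $(g,n)$. This includes the case $n=0$.

The measure $\nu_{n+1/g}$ has total mass $K(n+1/g)$. To see this, let $n'>0$. The inequality $|1-re^{i\theta}|^2\ge r|1-e^{i\theta}|^2$ and the positivity of (3.1) give
$$e^{-sn'/2}D_N(n';0)\le D_N(n';s)\le D_N(n';0).$$
Hence $Y_{n'}(s)\to K(n')$ as $s\to0$.

Substitute $y=gv/s$ in (6.2). Both bounds in (6.1) tend to $1$ as $s\to0$, and both satisfy $\Theta\,(sX+v)^2\le Cv^2$. Since $n<1/2$, dominated convergence gives
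$$\lim_{s\to0}s^{1-2n}\,\Sigma_n(s)=g^{1/g-1}\,\Gamma(1/g)\,\frac{\Gamma(1-2n)}{\Gamma(1-n)^2}\,K(n+1/g).$$
At $n=1/g$ the product (2.3) telescopes, and gives $1/K(1/g)=g^{1/g-1}\Gamma(1/g)$.

For $n>0$, the function $\Sigma_n$ is integrable at $s=0$, so $Y_n$ and $\partial_sY_n$ stay bounded. Equation (5.12) then gives (2.12). For $n=0$ we use $S_2=1+4\Sigma_0$. ∎

## VII. Conclusions

The saddle-point manifolds of the compact replica model, with the amplitudes of Refs. [4,5], contain the exact two-level correlation function for every β. The divergence found in Ref. [7] belongs to the Gaussian approximation, which is not uniform in $p$. When the fluctuations are summed first, the series over $p$ converges at every positive frequency. For real $n>-1/2$ its sum is the random-matrix average itself.

The results concern the zero-mode theory and real replica numbers. They do not cover spatial fluctuations of the field or interactions between electrons.

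## Appendix: The large-$N$ limit

We prove Lemma 1. For $M\ge1$, put
$$\mathbb P_M(\mu)=\frac{M!\,w_n(\mu)}{(gn^2)_M},\qquad |\mu|=M .$$
The factor $n^2$ cancels. So this is a probability measure for every real $n$, including $n=0$, and it is continuous in $(g,n)$. It is the z-measure with $z=z'=gn$ and $\theta=g$. Let $r_N(M)$ be the mean of $R_N$ under $\mathbb P_M$.

Let $\mathfrak m_\mu$ be the empirical distribution of the numbers $c_{ij}/M\in[-g,1]$. We use the following result [15, Prop. 1.5, Thms. 1.6 and 1.8], [16, Thm. 7.1], which holds for every coherent family of probability measures on diagrams.

> Under $\mathbb P_M$, the variables $p_k=k\int v^{k-1}\mathfrak m_\mu(dv)$ converge jointly in law as $M\to\infty$. In the limit, the Jack function $P_\kappa$ with Macdonald's parameter $1/g$, written as a polynomial in the $p_k$, has mean $\mathbb P_{|\kappa|}(\kappa)\prod_{(i,j)\in\kappa}(h_{ij}+1)/|\kappa|!$.

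The Jack functions span the polynomials in the $p_k$, and these means are continuous in $(g,n)$. Hence $\mathfrak m_\mu$ converges in law to a random measure whose law is continuous in $(g,n)$.

*Truncation.* Fix $X$ and $0<\epsilon<1/2$. Put $\psi(u)=4\epsilon^{-2}(u-1+\epsilon)_+$ and
$$R^\epsilon(x,\mathfrak m)=\Big(1-x\int\psi(xv)\,\mathfrak m(dv)\Big)_+\exp\Big((1-g)\,x\int\frac{\mathfrak m(dv)}{\max(1-xv,\epsilon)}\Big).$$
This function is bounded and continuous for $x\le X$. Evaluate it at $x=M/N$ and $\mathfrak m=\mathfrak m_\mu$, for large $N$.

- If $\mu_1\le(1-\epsilon)N$, then $R_N=R^\epsilon+O_\epsilon(1/N)$.
- If $\mu_1>N$, both vanish, because $\int_0^1\psi=2$.
- In the remaining range, both obey the bound (3.3).

Let $\mu^-$ be μ without its first row. Dropping the terms $g(\mu_j'-1)$ from the $h_{1j}$ gives
$$w_n(\mu)\le\frac{(gn)_{\mu_1}^2}{\mu_1!\,(g)_{\mu_1}}\,w_{n-1}(\mu^-)\le C\,n^2\,\mu_1^{\,gn^2-g(n-1)^2-1}\,w_{n-1}(\mu^-).$$
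Apply this successively to the $k\le2X$ rows longer than $N/2$. By (3.2), the sum of $w_{n-k}$ over diagrams with at most $XN$ boxes is $O(N^{g(n-k)^2})$. Also $\mathbb P_M\le CN^{1-gn^2}w_n/n^2$ for $N/2\le M\le XN$, where $w_n/n^2$ is defined at $n=0$ by continuity. Summing over the lengths of the long rows, we obtain
$$\limsup_{N\to\infty}\frac1N\sum_{M\le XN}\mathbb E_M|R_N-R^\epsilon|\le C\,\epsilon^{1-\eta},$$
locally uniformly in $(g,n)$.

For $M=\lceil Nx\rceil$, the mean $\mathbb E_MR^\epsilon$ converges boundedly to a function $r^\epsilon(x)$ that is continuous in $(x,g,n)$. By the last estimate, the $r^\epsilon$ are Cauchy in $L^1(0,X)$ as $\epsilon\to0$, locally uniformly in $(g,n)$. Their limit $r$ is therefore continuous in $(g,n)$ as an element of $L^1(0,X)$, and $r_N(\lceil Nx\rceil)\to r(x)$ in that space.

*Vague convergence.* For $M\le N/2$ we have $r_N(M)=1+O(M/N)$, which controls the mass near $x=0$. The mass of $\nu_{n,N}$ at $M/N$ is $N^{-gn^2}r_N(M)\,(gn^2)_M/M!$. The convergence and continuity statements follow, with
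$$\nu_n(dx)=\frac{x^{gn^2-1}\,r(x)}{\Gamma(gn^2)}\,dx,\qquad \tilde\nu_n(dx)=\frac{g\,x^{gn^2+1}\,r(x)}{\Gamma(1+gn^2)}\,dx .$$

*Laplace transforms.* For $n>-1/2$, the total mass of $\nu_{n,N}$ is $N^{-gn^2}D_N(n;0)$, which is bounded by (2.3). This gives the first formula in (3.4).

For $n=0$, the coefficient of $n^2$ in the expansion of $D_N$ gives
$$\langle|\operatorname{Tr}U^M|^2\rangle=gM\,r_N(M).$$
By rotation invariance, Parseval's identity and the coefficient of $n^2$ in (2.3),
$$\sum_{M\ge1}\frac{g\,r_N(M)}M=2\big\langle\ln^2|\det(1-U)|\big\rangle=\sum_{j=0}^{N-1}(\ln\Gamma)''(1+j/g)=g\ln N+O(1).$$
The terms with $M\le N/2$ already give $g\ln N+O(1)$. Hence $\sum_{M>N/2}r_N(M)/M=O(1)$. This bound makes the tails in (2.2) uniformly small, and the second formula in (3.4) follows. ∎

## References

1. F. Wegner, Z. Phys. B **35**, 207 (1979); K. B. Efetov, A. I. Larkin and D. E. Khmelnitskii, Sov. Phys. JETP **52**, 568 (1980).
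2. K. B. Efetov, Adv. Phys. **32**, 53 (1983).
3. J. J. M. Verbaarschot and M. R. Zirnbauer, J. Phys. A **18**, 1093 (1985).
4. A. Kamenev and M. Mézard, J. Phys. A **32**, 4373 (1999); Phys. Rev. B **60**, 3944 (1999).
5. I. V. Yurkevich and I. V. Lerner, Phys. Rev. B **60**, 3955 (1999), arXiv:cond-mat/9903025.
6. D. M. Gangardt and A. Kamenev, Nucl. Phys. B **610**, 578 (2001).
7. M. R. Zirnbauer, *Another critique of the replica trick*, arXiv:cond-mat/9903338.
8. E. Kanzieper, Phys. Rev. Lett. **89**, 250201 (2002); K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. **90**, 041601 (2003). For $\beta=1$ see P. Vidal and E. Kanzieper, arXiv:1304.4068.
9. A. Borodin and A. Okounkov, Integral Equations Operator Theory **37**, 386 (2000).
10. T. Claeys, A. Its and I. Krasovsky, Duke Math. J. **160**, 207 (2011).
11. Z. N. C. Ha, Nucl. Phys. B **435**, 604 (1995); F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B **435**, 585 (1995).
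12. Y. Qu and B. Valkó, arXiv:2509.15446; T. Assiotis and J. Najnudel, arXiv:2602.08739; Y. Li, Y. Qu, B. Valkó and B. Virág, arXiv:2611.26344.
13. T. Assiotis, *BKT transition for* $\mathsf{Sine}_\beta$, arXiv:2610.13484.
14. S. V. Kerov, Funct. Anal. Appl. **34**, 41 (2000).
15. A. Borodin and G. Olshanski, Eur. J. Combin. **26**, 795 (2005); numbering as in arXiv:math-ph/0210048.
16. S. Kerov, A. Okounkov and G. Olshanski, Int. Math. Res. Not. **1998**, 173; numbering as in arXiv:q-alg/9703037.
17. Vl. S. Dotsenko and V. A. Fateev, Nucl. Phys. B **251**, 691 (1985); P. J. Forrester and J. A. Zuk, Nucl. Phys. B **473**, 616 (1996); P. Desrosiers and D.-Z. Liu, arXiv:1109.4659.
18. L. Onsager, J. Phys. Chem. **43**, 189 (1939); D. Ruelle, Commun. Math. Phys. **18**, 127 (1970).
19. J. P. Keating and N. C. Snaith, Commun. Math. Phys. **214**, 57 (2000).
20. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).
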